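# Safe No-Regret Bid Optimization for Almost Every Return on Investment and Budget Target

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser who learns to bid online wants high revenue while meeting a Return On Investment (ROI) threshold and a budget every day. Castiglioni et al. proved that, in the worst case, either the regret or the number of violating days is linear in the horizon. We show that this obstruction is confined to a null set of ROI and budget targets, and we determine how much smoothness this takes. Our algorithm needs no tolerance, no known safe bid and no convexity. With finite bid sets it runs in polynomial time. On every instance and for most targets, it has w.h.p. $\tilde O(\sqrt T)$ regret and a polynomial number of violations *over an infinite horizon*. For Matérn-$\nu$ functions of $d$-dimensional bids, sublinear regret with finitely many violations is achievable for almost every target **if and only if $\nu>1$ and $\nu\ge d/2$**. This holds for scalar bids with any number of subcampaigns, and for one subcampaign in any dimension. When the condition holds, the regret has the optimal unconstrained exponent. Finally, we determine, up to logarithmic factors in the horizon, the optimal tradeoff between regret and violations on average over the targets.

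## 1 Introduction

Advertisers commonly maximize revenue subject to a minimum ROI and a maximum daily spend. Revenues and costs are learned from noisy data, so a bidding algorithm cannot be sure that its bids meet these targets. Castiglioni et al. [1] proposed to judge such an algorithm by its regret and by the *number of days* on which it misses a target.

Their findings are largely negative. The offline problem is inapproximable, and no learner makes both measures sublinear on all instances. Their no-regret safe algorithm relaxes the constraints by tolerances, and the budget tolerance grows with the number of subcampaigns and with the horizon. It remained unclear when one can learn safely under the original constraints.

In the hard instance of [1], the budget nearly coincides with the cost of a bid. One might hope to exclude such coincidences by a gap assumption, but they are everywhere. With $N$ on/off subcampaigns of costs $2^{-1},\dots,2^{-N}$, every budget in $[0,1]$ is within $2^{-N}$ of the cost of an allocation. With continuous bids, the optimum typically lies exactly on a constraint. We show that these near-ties are almost always harmless.

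**Original Contributions.** We keep the instance worst-case and ask for which targets safe learning is possible. Our algorithm, Certified-First Elimination (CFE), competes with the global constrained optimum.

- With $Q$ bids per subcampaign, for all but a fraction $\xi$ of the targets, CFE has regret $\tilde O(\sqrt{QT}/\xi)$ and makes $\tilde O(Q^2/\xi^2)$ violations in total. The hidden factors and the running time are polynomial in $N$ (Corollary 1).
- For almost every target, finitely many violations also suffice for linear models on arbitrary sets and for smooth kernels (Theorem 3).
- For Matérn kernels with $d=1$ or $N=1$, the exact condition is $\nu>1$ and $\nu\ge d/2$ (Corollary 2). When it fails, a single instance forces infinitely many violations on almost all of a rectangle of targets (Theorem 1).
- Averaged over the targets, the optimal product of regret and violations with finite bids is $\tilde\Theta(QT)$ for fixed $N$. We obtain the corresponding curve for every Matérn kernel (Theorems 2 and 5).

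The main idea is to learn about doubtful allocations without playing them. An allocation that is nearly optimal for a stricter target can be certified as feasible. As the target is loosened, the bids used by such allocations accumulate, and the volume spanned by their features can double only a few times. Unless the actual target is near a doubling, the certified allocations carry all the information needed.

## 2 Related Works

Most work on bidding with ROI constraints enforces them in aggregate over the horizon [2, 3]. Golrezaei and Sahoo [4] obtain per-round ROI guarantees from the rules of uniform price auctions. We follow [1], where revenues and costs are unknown functions of the bids.

Algorithms that never violate an unknown constraint start from a known safe action. They compete with a reachable region [5], or use further structure such as convexity [6], an informative safe seed set [7] or monotonicity [8]. Pacchiano et al. [9] constrain the mean of a randomized action. Other algorithms bound the cumulative *size* of the violations [10, 11], which allows a small violation in every round.

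The closest positive result is that of Chen, Gangrade and Saligrama [12]. For finitely many unstructured arms, they bound the number of unsafe rounds by $\log T$ times a sum of inverse squared gaps. In our setting the gaps can be exponentially small or zero. We know of no earlier horizon-independent bound on the violations of a no-regret learner at this generality, and of no earlier smoothness threshold for one.

We borrow several tools. Excluding a small set of inputs comes from smoothed analysis, in particular from Beier and Vöcking [13], who perturb coefficients. We use barycentric spanners [14], determinant doubling [15], phased elimination [16] and local polynomial models [17]. Generic constraint qualification through Sard's theorem is due to Spingarn and Rockafellar [18], and we use the Sobolev versions of Sard's theorem [19, 20]. One of our hard instances adapts Whitney's construction [21].

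## 3 Optimization Problem

Subcampaign $j\in\{1,\dots,N\}$ has a bid set $X_j$, an expected revenue $w_j:X_j\to[0,1]$ and an expected cost $c_j:X_j\to[0,1]$. For an allocation $x\in\prod_jX_j$, let $w(x)=\sum_jw_j(x_j)$ and $c(x)=\sum_jc_j(x_j)$. So that the ROI can be estimated, we assume $c(x)\ge c_0$ for a known $c_0\in(0,1/4]$. The advertiser may also *pause*, which earns nothing, reveals nothing and violates nothing.

A *target* is a pair $\tau=(\lambda,\beta)\in\mathbb R^2$. Define

$$e_\tau(x)=\max\Big\{\lambda-\frac{w(x)}{c(x)},\;c(x)-\beta\Big\},\qquad G(\tau)=\sup\big(\{0\}\cup\{w(x):e_\tau(x)\le0\}\big).$$

Thus $x$ is feasible when $e_\tau(x)\le 0$, and $G(\tau)$ is the optimal revenue. For $z\in\mathbb R$, write $\tau+z=(\lambda-z,\beta+z)$. Then $e_{\tau+z}=e_\tau-z$, and $z\mapsto G(\tau+z)$ is nondecreasing with values in $[0,N]$.

**Assumption 1 (Local linear models).** There are known constants $K\ge1$, $\kappa\ge0$, $B\ge1$ and $p\in\mathbb N$ as follows. For each $j$ and each accuracy $\eta\in(0,1)$, the learner knows at most $K\eta^{-\kappa}$ *charts* $(I,I^+,\varphi)$. The sets $I$ partition $X_j$, with $I\subseteq I^+\subseteq X_j$ and $\varphi:I^+\to[-1,1]^p$. For each chart and each $f\in\{w_j,c_j\}$, some $\theta\in[-B,B]^p$ satisfies $|f-\langle\theta,\varphi\rangle|\le\eta$ on $I^+$.

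We consider three classes.

*Finite bids.* Here $|X_j|\le Q$, as in [1], and the functions are arbitrary. Singleton charts with $\varphi=1$ give $K=Q$, $\kappa=0$ and $p=B=1$.

*Linear models.* One chart suffices, whatever the shape of $X_j$, so $K=1$ and $\kappa=0$.

*Matérn functions.* Here $X_j=[0,1]^d$, and $w_j,c_j$ lie in a known ball of the reproducing kernel Hilbert space of the Matérn-$\nu$ kernel. This space is $H^{\nu+d/2}$, with an equivalent norm [22]. We assume that the constant $1/2$ is interior to the ball.

Let $I$ range over a grid of cubes of side $h$, and let $I^+$ be the union of $I$ and its neighbors. Let $\varphi$ list the monomials of degree less than $r=\lceil\nu+d/2\rceil$ in $2(y-y_I)/(3h)$, where $y_I$ is the center of $I$. The fractional Bramble–Hilbert lemma [23] and Sobolev embedding give uniform approximation error $O(h^\nu)$. The approximating polynomials are bounded on $I$, so their coefficients are bounded. Taking $h\asymp\eta^{1/\nu}$ gives $\kappa=d/\nu$.

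In the last two classes, CFE uses a countable dense set of bids, namely the rational points in the case of a cube. It makes each choice by a fixed enumeration, so all quantities are Borel in the target. By continuity, the restricted optimum $G_0$ satisfies $G_0(\tau)\le G(\tau)\le G_0(\tau+z)$ for all $z>0$. Hence $G_0=G$ almost everywhere, and we identify them in the upper bounds.

## 4 Online Learning Problem Formulation

The learner knows $\tau$. In round $t$ it pauses or plays an allocation $x_t$. In the latter case it observes each $w_j(x_{t,j})$ and $c_j(x_{t,j})$ with conditionally centered, 1-sub-Gaussian noise. The lower bounds use independent standard Gaussian noise.

**Definition 1 (Pseudo-regret and violations).** Let $R_T=\sum_{t\le T}(G(\tau)-w(x_t))_+$, where a pause has revenue zero. Let $V_T$ count the rounds $t\le T$ with $e_\tau(x_t)>0$, and let $V_\infty=\sup_TV_T$.

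This regret gives no credit for revenue above the optimum.

**Definition 2 (Generic safe learnability).** A class is *generically safe-learnable* if, for every $\delta>0$, some policy has the following property. On every instance and for Lebesgue-almost every target, with probability at least $1-\delta$, both $R_T=o(T)$ and $V_\infty<\infty$.

Discarding a null set of targets does not always help.

**Theorem 1 (Impossibility below the threshold).** *Consider the Matérn class with any $N$, and with $\nu\le1$ or $\nu<d/2$. There are an instance and a nonempty open rectangle of targets with the following property. Suppose that a policy has $\mathbb P(R_T=o(T))\ge1-\delta$ on every instance for almost every target. Then, on this instance, $\mathbb P(V_\infty=\infty)\ge1-\delta$ for almost every target in the rectangle.*

A *window* is an axis-parallel square $W$ of targets with side $\rho\le1$. Write $\overline R_T$ and $\overline V_T$ for the expectations of $R_T$ and $V_T$ when $\tau$ is uniform on $W$.

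**Theorem 2 (Pseudo-regret/safety tradeoff).** *Consider the finite or Matérn class with $N=1$ and $W=[0,\frac12]\times[\frac12,1]$. There are $a,\alpha_0>0$, independent of $Q$ and $T$, such that the following holds for $(K/T)^{1/(2+\kappa)}\le\alpha\le\alpha_0$. Any policy with $\overline R_T\le\alpha T$ on every instance has $\overline V_T\ge aK\alpha^{-1-\kappa}$ on some instance.*

All proofs are in Appendix A.

## 5 Proposed Method

CFE works in phases. Phase $\ell$ ends with a set $\mathcal P_\ell$ of plausibly optimal allocations and a subset $\mathcal C_\ell$ of allocations certified to be feasible. Given $\delta\in(0,1)$ and a constant $L\ge8p$, set

$$\varepsilon_\ell=N2^{-\ell},\qquad \omega_\ell=(\ell+3)\varepsilon_\ell,\qquad \eta_\ell=\frac{c_0^2\,\varepsilon_\ell}{2N^2pL(B+3)},$$

$$K_\ell=\lceil K\eta_\ell^{-\kappa}\rceil,\qquad n_\ell=\big\lceil2\eta_\ell^{-2}\ln(2^{\ell+2}NpK_\ell/\delta)\big\rceil,\qquad T_\ell=NpK_\ell n_\ell .$$

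Fix a chart of accuracy $\eta$. Its *padding vectors* are the $p$ unit coordinate vectors multiplied by $\eta$. For $Y\subseteq I^+$, let $\operatorname{vol}(Y)$ be the supremum of $|\det(v_1,\dots,v_p)|$ over tuples drawn from $\varphi(Y)$ and the padding vectors. A *basis of $Y$* is such a tuple with absolute determinant at least $\operatorname{vol}(Y)/2$. It *covers* a set of bids if each bid $y$ in that set has $\varphi(y)=\sum_ia_iv_i$ with all $|a_i|\le L$.

**Algorithm 1: CFE.** Let $\mathcal P_0$ contain all allocations and let $\mathcal C_0=\emptyset$. For $\ell=1,2,\dots$:

1. For each $j$, let $A_j=\{x_j:x\in\mathcal P_{\ell-1}\}$ be the *active* bids.
2. For each $j$ and each of its charts of accuracy $\eta_\ell$ with $A_j\cap I\ne\emptyset$:
   - For $1\le k<\ell$, fix a basis of $S_k=I^+\cap\{x_j:x\in\mathcal C_k\cup\dots\cup\mathcal C_{\ell-1}\}$.
   - If one of these bases covers $A_j\cap I$, select the one with the largest $k$, and call $k$ the *index* of the chart. Play each bid of this basis $n_\ell$ times, inside an allocation from $\mathcal C_k\cup\dots\cup\mathcal C_{\ell-1}$.
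   - Otherwise call the chart *risky*. Select a basis of $A_j\cap I$ and play each of its bids $n_\ell$ times, inside an allocation from $\mathcal P_{\ell-1}$.
3. Extend the phase to $T_\ell$ rounds by playing an allocation from $\mathcal C_{\ell-1}$. If there is none, pause.
4. Compute the estimates of Section 5.1 and the sets $\mathcal P_\ell,\mathcal C_\ell$ of Section 5.2.

### 5.1 Estimation Phase

Let $f\in\{w_j,c_j\}$ and $y\in A_j\cap I$. Write $\varphi(y)=\sum_ia_iv_i$ in the selected basis. If $v_i$ comes from a bid, let $m_i$ be the mean of its $n_\ell$ observations of $f$. If $v_i$ is a padding vector, let $m_i=0$. The estimate $\hat f(y)$ is the multiple of $\eta_\ell$ in $[0,1]$ nearest to $\sum_ia_im_i$.

For $x\in\prod_jA_j$, sum these estimates to obtain $\hat w(x)$ and $\hat c(x)$. Put

$$\hat e(x)=\max\Big\{\lambda-\frac{\hat w(x)}{\max\{\hat c(x),c_0\}},\;\hat c(x)-\beta\Big\}.$$

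### 5.2 Optimization Subroutine

With $x$ ranging over $\prod_jA_j$, define

$$g_\ell=\sup\big(\{0\}\cup\{\hat w(x):\hat e(x)\le-9\varepsilon_\ell\}\big)-\omega_\ell-2\varepsilon_\ell,$$

$$\mathcal P_\ell=\{x:\hat w(x)\ge g_\ell,\ \hat e(x)\le\varepsilon_\ell\},\qquad \mathcal C_\ell=\{x:\hat w(x)\ge g_\ell,\ \hat e(x)\le-\varepsilon_\ell\}.$$

The level $g_\ell$ refers to a stricter target. This keeps allocations that are nearly optimal for stricter targets until they have been certified. With finite bids, dynamic programming implements this step (Appendix B).

## 6 Theoretical Guarantees

We treat $\kappa$ as fixed. The notation $\tilde O$ hides factors polynomial in $N,p,L,B,1/c_0,1/\rho$. It also hides factors polylogarithmic in $1/\delta$ and in the displayed variables.

### 6.1 Guaranteeing Sublinear Pseudo-regret and Finitely Many Violations

**Theorem 3 (CFE pseudo-regret and safety).** *Let Assumption 1 hold with $\kappa<1$. Fix an instance, a window and $\xi\in(0,1)$. For all but a fraction $\xi$ of the targets in the window, with probability at least $1-\delta$,*

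$$V_\infty=\tilde O\big((K/\xi)^{\frac2{1-\kappa}}\big)\qquad\text{and}\qquad R_T=\tilde O\big(\xi^{-1}K^{\frac1{2+\kappa}}T^{\frac{1+\kappa}{2+\kappa}}\big)\ \text{ for all }T.$$

*In particular, the class is generically safe-learnable.*

CFE does not know the window, $\xi$ or $T$, and it does not perturb the target.

**Corollary 1 (Finite bids).** *With $Q$ bids per subcampaign, these bounds are $V_\infty=\tilde O(Q^2/\xi^2)$ and $R_T=\tilde O(\sqrt{QT}/\xi)$. CFE uses $O(N^3Q)$ amortized arithmetic operations per round.*

With $\delta=1/T$, the *expected* number of violations in $T$ rounds, which is the safety measure of [1], is polylogarithmic in $T$.

Theorem 3 also covers linear models, and Matérn functions with $\nu>d$. The space of the squared exponential kernel embeds in every Sobolev space on the cube. It is therefore covered for all $N$ and $d$, with regret exponent arbitrarily close to $1/2$.

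### 6.2 Guaranteeing Safety at the Exact Smoothness Threshold

For scalar bids, Theorems 1 and 3 already meet at $\nu=1$. In higher dimensions, a geometric argument improves on Theorem 3.

**Theorem 4 (CFE with multidimensional bids).** *Consider the Matérn class with $N=1$, $\nu>1$ and $\nu\ge d/2$, and let $L=\max\{8p,2^{r+1}\}$. For every instance, every $\delta$ and almost every target, there is a finite $C$ such that, with probability at least $1-\delta$,*

$$V_\infty\le C\qquad\text{and}\qquad R_T\le C\,T^{\frac{\nu+d}{2\nu+d}}\ln^2T\ \text{ for all }T\ge2.$$

Theorems 1, 3 and 4 give our main result.

**Corollary 2 (Characterization).** *Let $d=1$ or $N=1$. The Matérn class is generically safe-learnable if and only if $\nu>1$ and $\nu\ge d/2$. In that case CFE attains the regret exponent $(\nu+d)/(2\nu+d)$.*

This is the minimax exponent without constraints [24]. For example, with $N=1$, the Matérn-$3/2$ class is generically safe-learnable exactly when $d\le3$. The Matérn-$5/2$ class is so exactly when $d\le5$.

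### 6.3 Guaranteeing the Optimal Average Tradeoff

**Theorem 5 (CFE with early stopping).** *Let Assumption 1 hold with any $\kappa\ge0$, and let $(K/T)^{1/(2+\kappa)}\le\alpha\le1/2$. Run CFE with $\delta=1/T$ for $m=\lceil\log_2(1/\alpha)\rceil$ phases. In any remaining rounds, play an allocation from $\mathcal C_m$, or pause if there is none. On every instance and window,*

$$\overline R_T=\tilde O(\alpha T),\qquad \overline V_T=\tilde O(K\alpha^{-1-\kappa}).$$

This matches Theorem 2. With finite bids, both averages can be $\tilde O(\sqrt{QT})$. From that point on, violations can be reduced only by increasing regret in the same proportion, up to logarithms.

## 7 Conclusions and Future Works

For finite bids and for sufficiently smooth functions, almost every ROI and budget target admits no-regret learning with finitely many violations. We identified the required Matérn smoothness for scalar bids and for a single subcampaign, and found the optimal average tradeoff.

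The characterization remains open when $N\ge2$, $d\ge2$, $\nu>1$ and $d/2\le\nu\le d$. Our dependence on $N$ and $1/c_0$ is polynomial but not optimized, and the phase lengths would need to be shortened for practical use.

## Appendix A Omitted Proofs

### A.1 Proofs Omitted from Section 4

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$ with $\chi(0)=1$. For an open cube $\Omega\subseteq[0,1]^d$ with center $y_\Omega$ and side $s_\Omega$, put $\chi_\Omega(y)=\chi((y-y_\Omega)/s_\Omega)$. By scaling,

$$\|\chi_\Omega\|_{H^{\nu+d/2}}=O(s_\Omega^{-\nu}).\tag{1}$$

**Lemma 1.** *Let $\nu\le1$ or $\nu<d/2$. There are $f\in H^{\nu+d/2}([0,1]^d)$ and $C_1<\infty$ as follows. For every $u\in(0,1)$, there are infinitely many disjoint open cubes $\Omega$ with rational vertices on which $u<f\le u+C_1s_\Omega^\nu$.*

*Proof.* If $\nu\le1$, take $f(y)=y_1$ and $C_1=3$. For large $n$, let $s=4^{-n}$ and $i=\lfloor u/s\rfloor+2$. The cube $(is,(i+1)s)\times(0,s)^{d-1}$ lies in $\{u+s<y_1\le u+3s\}$. These slabs are disjoint for different $n$, and $s\le s^\nu$.

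Now let $\nu<d/2$. Choose an integer $m$ so large that $b=m^d-1$ and $q=1/(3m)$ satisfy $bq^{2\nu}>1$. Divide the unit cube into $m^d$ equal cells, labeled $0,\dots,b$. Let $\Lambda_i$ be the homothety from the unit cube onto the concentric cube of side $q$ in cell $i$. Choose a smooth $\psi$, compactly supported in $(0,1)^d$, that equals $i/b$ on the image of $\Lambda_i$. Define

$$f=\sum_{n\ge0}f_n,\qquad f_n=b^{-n}\sum_{i_1,\dots,i_n\in\{0,\dots,b-1\}}\psi\circ(\Lambda_{i_1}\cdots\Lambda_{i_n})^{-1}.$$

The $b^n$ terms of $f_n$ have disjoint supports. Hence $\|f_n\|_{H^k}=O(b^{-n/2}q^{n(d/2-k)})$ for each integer $k\ge0$. Interpolation gives $\|f_n\|_{H^{\nu+d/2}}=O((bq^{2\nu})^{-n/2})$. The series therefore converges in this space, and uniformly.

Let $i_1,i_2,\dots$ be the base-$b$ digits of $u$, so that $u_n=\sum_{k\le n}i_kb^{-k}$ satisfies $u_n\le u<u_n+b^{-n}$. The cubes $\Omega_n=\Lambda_{i_1}\cdots\Lambda_{i_n}\Lambda_b((0,1)^d)$ are disjoint, since no digit equals $b$.

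On $\Omega_n$ we have $f_k=i_{k+1}b^{-k-1}$ for $k<n$, $f_n=b^{-n}$, and $f_k=0$ for $k>n$. Thus $f=u_n+b^{-n}$ there, and $0<f-u\le b^{-n}\le q^{\nu n}=q^{-\nu}s_{\Omega_n}^\nu$. ∎

**Proof of Theorem 1.** All subcampaigns but the first have zero revenue and cost, so only the first bid matters. The base instance is $w=c=\frac12+af$, with $f$ from Lemma 1. For each rational cube $\Omega$, define an alternative with the same revenue and with cost

$$c_\Omega=c-aC_1s_\Omega^\nu\chi_\Omega.$$

By (1), for small $a>0$ all these instances belong to the class. Their ROI is at least 1 everywhere.

Take $\lambda\in(0,1)$ and $\beta=\frac12+au$ with $u\in(0,1)$. There are countably many alternatives. So, for almost every such target, the policy's guarantee holds on all of them. Fix such a target and the cubes $\Omega_1,\Omega_2,\dots$ given by Lemma 1.

Let $F$ be the event that only finitely many played bids have $w>\beta$. On the base instance, $F=\{V_\infty<\infty\}$. Let $F_n$ be the event that $F$ occurs and no bid in $\Omega_n$ is ever played.

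The base instance and the alternative for $\Omega_n$ agree outside $\Omega_n$, so $F_n$ has the same probability under both. In the alternative, $y_{\Omega_n}$ is feasible and has revenue greater than $\beta$. There $F_n$ implies linear regret, so $\mathbb P(F_n)\le\delta$.

The cubes are disjoint and $w>\beta$ on each. On $F$, only finitely many of them are visited, so $F\subseteq\liminf_nF_n$. Fatou's lemma gives $\mathbb P(F)\le\delta$ on the base instance. ∎

**Proof of Theorem 2.** Let $\gamma=8\alpha\le1/2$. All instances have $w\equiv\frac12$. Instance 0 has cost $\frac12+\gamma$. Instance $i\in\{1,\dots,m\}$ has cost $\frac12+\gamma-\gamma\chi_i$, where the $\chi_i$ have disjoint supports, take values in $[0,1]$ and attain 1.

For finite bids, use the $m=Q$ indicator functions. For Matérn functions, (1) allows bumps on cubes of side $\Theta(\gamma^{1/\nu})$ when $\alpha_0$ is small. In both cases $m$ is at least a constant times $K\alpha^{-\kappa}$. The ROI constraint holds throughout $W$.

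Condition on $\beta\in[\frac12,\frac12+\gamma)$, an event of probability $16\alpha$. Let $\mathbb P_i$ be the conditional law of the target and the history on instance $i$. Let $n$ count the rounds without a pause, and put $v=\mathbb E_0n$.

On instance 0, $V_T=n$. On instance $i\ge1$, $R_T=(T-n)/2$. The regret hypothesis gives $\mathbb E_i[T-n]\le T/8$, so $\mathbb P_i(n\ge T/2)\ge3/4$.

If $v\le T/4$, then $\mathbb P_0(n\ge T/2)\le1/2$, and Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge1/8$. By the chain rule and the disjoint supports, these divergences sum to at most $v\gamma^2/2$. In all cases, therefore, $v\ge\min\{T/4,m/(4\gamma^2)\}$. On instance 0,

$$\overline V_T\ge16\alpha v\ge\min\{4\alpha T,\ m/(16\alpha)\}.$$

The claim follows because $\alpha T\ge K\alpha^{-1-\kappa}$. ∎

### A.2 Proofs Omitted from Section 5

**Lemma 2.** *Fix a chart.*

*(a) A basis of $Y$ represents each vector of $\varphi(Y)$, and each padding vector, with coefficients in $[-2,2]$.*

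*(b) If $Y\subseteq Y'$, $\operatorname{vol}(Y')\le2\operatorname{vol}(Y)$ and $Y\subseteq S$, then every basis of $S$ covers $Y'$.*

*Proof.* Part (a) is Cramer's rule. The same rule shows that a basis of $Y$ represents $\varphi(Y')$ with coefficients in $[-4,4]$. By (a), each of its $p$ vectors has coefficients in $[-2,2]$ in a basis of $S$. The composed coefficients are at most $8p\le L$ in absolute value. ∎

**Lemma 3.** *With probability at least $1-\delta$, in every phase $\ell$ we have $|\hat w-w|\le\varepsilon_\ell$ and $|\hat e-e_\tau|\le\varepsilon_\ell$ on $\prod_jA_j$.*

*Proof.* The schedule of a phase is fixed at its start and involves at most $2NpK_\ell$ sample means. Each has error above $\eta=\eta_\ell$ with conditional probability at most $2e^{-n_\ell\eta^2/2}$. The phase thus fails with probability at most $\delta2^{-\ell}$.

Otherwise, $|m_i-\langle\theta,v_i\rangle|$ is at most $2\eta$ for a bid and at most $B\eta$ for a padding vector. The selected basis covers $A_j\cap I$, by construction or by Lemma 2(a). Including approximation and rounding,

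$$|\hat f(y)-f(y)|\le pL(B+2)\eta+2\eta\le pL(B+3)\eta.$$

So $\hat w$ and $\hat c$ have error at most $\zeta=c_0^2\varepsilon_\ell/(2N)$. The estimated ROI has error at most $\zeta/c_0+N\zeta/c_0^2\le\varepsilon_\ell$. ∎

We call this the *clean event*. Define

$$\Delta_k(\tau)=G(\tau)-G(\tau-10\varepsilon_k)+2\omega_k,$$

which is nonincreasing in $k$.

**Lemma 4.** *On the clean event, the following hold for every $k\ge1$.*

*(a) If $e_\tau(x)\le0$ and $w(x)\ge G(\tau-8\varepsilon_k)-\omega_k$, then $x\in\mathcal P_k$. If also $e_\tau(x)\le-2\varepsilon_k$, then $x\in\mathcal C_k$.*

*(b) Every $x\in\mathcal P_k$ has $e_\tau(x)\le2\varepsilon_k$ and $w(x)\ge G(\tau-10\varepsilon_k)-2\omega_k$. Its regret is thus at most $\Delta_k$. Every $x\in\mathcal C_k$ is feasible.*

*(c) If $\mathcal C_k=\emptyset$, a pause has regret at most $\Delta_k$.*

*Proof.* (a) The first hypothesis for $k$ implies the same hypothesis for smaller indices. By induction $x\in\mathcal P_{k-1}$, so its bids are active in phase $k$. Any allocation with $\hat e\le-9\varepsilon_k$ is feasible for $\tau-8\varepsilon_k$. Hence

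$$g_k\le G(\tau-8\varepsilon_k)-\omega_k-\varepsilon_k\le\hat w(x).$$

The conditions on $\hat e(x)$ follow from Lemma 3.

(b) We claim that the supremum defining $g_k$ is at least $G(\tau-10\varepsilon_k)-\varepsilon_k$. This is clear if $G(\tau-10\varepsilon_k)=0$. Otherwise, take allocations feasible for $\tau-10\varepsilon_k$ whose revenues approach that optimum. Since $8\varepsilon_{k-1}\ge10\varepsilon_k$, they eventually lie in $\mathcal P_{k-1}$, by (a) or because $k=1$. They have $\hat e\le-9\varepsilon_k$, which proves the claim.

Thus $x\in\mathcal P_k$ has $w(x)\ge G(\tau-10\varepsilon_k)-\omega_k-4\varepsilon_k$, and $4\varepsilon_k\le\omega_k$. The bounds on $e_\tau$ follow from Lemma 3.

(c) If $G(\tau-10\varepsilon_k)>0$, then (a) puts a nearly optimal allocation for $\tau-8\varepsilon_k$ in $\mathcal C_k$. So $\mathcal C_k=\emptyset$ implies $G(\tau)\le\Delta_k$. ∎

In particular, on the clean event only risky charts cause violations.

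### A.3 Proofs Omitted from Section 6

For a target $\sigma$, define the deterministic set

$$Z_\ell(\sigma)=\{x:\ e_\sigma(x)\le0,\ \ w(x)\ge G(\sigma-12\varepsilon_\ell)-2\omega_\ell\}.$$

The next lemma shows that a run with target $\tau$ certifies these sets for all sufficiently stricter targets.

**Lemma 5.** *On the clean event, $\mathcal P_\ell\subseteq Z_\ell(\tau+2\varepsilon_\ell)$. For $u\ge8\varepsilon_\ell$, let $k(u)$ be the least $k\ge1$ with $2\varepsilon_k\le u$. Then $k(u)\le\ell$ and $Z_\ell(\tau-u)\subseteq\mathcal C_{k(u)}$.*

*Proof.* The first inclusion is Lemma 4(b), and $k(u)\le\ell$ is immediate. Let $k=k(u)$ and $x\in Z_\ell(\tau-u)$. Then $e_\tau(x)\le-2\varepsilon_k$, so it remains to check the revenue hypothesis of Lemma 4(a).

If $k=1$, it holds because $\omega_1=2N$. If $k>1$, then $8\varepsilon_\ell\le u<4\varepsilon_k$, so $k\le\ell-2$. Therefore $u+12\varepsilon_\ell\le7\varepsilon_k$ and $2\omega_\ell\le2\omega_{k+2}\le\omega_k$. This gives $w(x)\ge G(\tau-8\varepsilon_k)-\omega_k$. ∎

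**Lemma 6 (Main estimate).** *Fix an instance and $\ell\ge1$, and let $J_\ell=p\log_2(p/\eta_{\ell+1})$. There are deterministic Borel functions $D_\ell\ge\Delta_\ell$ and $M_\ell$ of the target, with $M_\ell$ integer-valued, as follows. On the clean event, phase $\ell+1$ has regret at most $T_{\ell+1}D_\ell(\tau)$ and at most $M_\ell(\tau)$ risky charts. Their averages over any window satisfy*

$$\overline M_\ell\le20NK_{\ell+1}J_\ell\,\varepsilon_\ell/\rho,\qquad \overline D_\ell=O(N\ell^2J_\ell\,\varepsilon_\ell/\rho).$$

*Proof.* Write $\varepsilon=\varepsilon_\ell$ and $J=J_\ell$. Fix a line of targets $\tau_0+z$ with $\tau_0=(\lambda_0,0)$, and identify each target on it with $z$. Fix a chart of subcampaign $j$ with accuracy $\eta=\eta_{\ell+1}$.

*Step 1: doublings are rare.* For $a\in[-\infty,\infty)$, define

$$Y(a,z)=I^+\cap\{x_j:\ x\in Z_\ell(z')\text{ for some real }z'\in[a,z]\},$$

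$$E_a=\{z:\ \operatorname{vol}Y(a,z+2\varepsilon)>2\operatorname{vol}Y(a,z-8\varepsilon)\}.$$

For a given $x$, it suffices to test $z'=\max\{a,e_{\tau_0}(x)\}$. There are countably many allocations, so these conditions are Borel in $(\lambda_0,z)$.

Volumes lie in $[\eta^p,p^{p/2}]$. Hence $\Phi(z)=\log_2\operatorname{vol}Y(a,z)$ is nondecreasing, with total increase at most $J$. It follows that

$$|E_a|\le\int_{\mathbb R}\big(\Phi(z+2\varepsilon)-\Phi(z-8\varepsilon)\big)\,dz\le10\varepsilon J.\tag{2}$$

*Step 2: without a doubling, certified bids suffice.* Let the actual target be $z\ge a$, with $z\notin E_a$. By Lemma 5, in phase $\ell+1$,

$$A_j\cap I\subseteq Y(a,z+2\varepsilon),\qquad Y(a,z-8\varepsilon)\subseteq S_1.$$

By Lemma 2(b), the basis of $S_1$ covers $A_j\cap I$.

Suppose also that $z-a<4\varepsilon_k$ for some $k\le\ell$. Every $u\in[8\varepsilon,z-a]$ then has $k(u)\ge k$. Thus $Y(a,z-8\varepsilon)\subseteq S_k$, and the basis of $S_k$ covers $A_j\cap I$.

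*Step 3: violations.* Take $a=-\infty$. The chart can be risky only if $z\in E_{-\infty}$. Let $M_\ell(z)$ count the charts for which this membership holds. By (2), $\int M_\ell\,dz\le10NK_{\ell+1}J\varepsilon$.

*Step 4: regret.* Certified allocations from early phases may have low revenue, so we bound how often they are needed. Let

$$F_k=\bigcup_{a\in4\varepsilon_k\mathbb Z}\big(E_a\cap[a,a+4\varepsilon_k)\big).$$

By Step 2, a chart with index $k<\ell$ has $z\in F_{k+1}$. By Lemma 4, each round spent on the chart, risky or not, has regret at most

$$\Delta_\ell(z)+\sum_{k<\ell}\Delta_k(z)\mathbf 1\{z\in F_{k+1}\}.$$

The rounds in step 3 of Algorithm 1 have regret at most $\Delta_\ell$. A chart uses at most $T_{\ell+1}/(NK_{\ell+1})$ rounds, so we may take

$$D_\ell=\Delta_\ell+\frac1{NK_{\ell+1}}\sum_{\text{charts}}\ \sum_{k<\ell}\Delta_k\mathbf 1_{F_{k+1}}.$$

Let $U$ be an interval of length at most 1. Monotonicity of $G$ gives $\int_U\Delta_\ell\le10N\varepsilon+2\omega_\ell$.

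The blocks defining $F_{k+1}$ are $[a,a+2\varepsilon_k)$ with $a\in2\varepsilon_k\mathbb Z$. By (2), each meets $F_{k+1}$ in measure at most $10\varepsilon J$. On such a block,

$$\Delta_k\le G(a+2\varepsilon_k)-G(a-10\varepsilon_k)+2\omega_k.$$

These increments of $G$ sum to at most $6N$ over all blocks. At most $1/(2\varepsilon_k)+2$ blocks meet $U$, and $\omega_k\le2N$. Therefore

$$\int_U\Delta_k\mathbf 1_{F_{k+1}}\le10\varepsilon J\,(6N+k+3+8N).$$

Summing over $k<\ell$ gives $\int_UD_\ell=O(N\ell^2J\varepsilon)$.

*Step 5: from lines to windows.* The map $(\lambda_0,z)\mapsto(\lambda_0-z,z)$ preserves area. The lines meeting $W$ have $\lambda_0$ in an interval of length $2\rho$. Each meets $W$ in a $z$-interval of length at most $\rho\le1$. An average over $W$ is thus at most $2/\rho$ times the bound on a line integral. ∎

In the next two proofs, $\tilde O$ also hides powers of the phase number. We have

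$$K2^{(2+\kappa)\ell}\le T_\ell=\tilde O(K2^{(2+\kappa)\ell}),\qquad n_\ell=\tilde O(4^\ell),\qquad \overline M_\ell=\tilde O(K2^{-(1-\kappa)\ell}).$$

On the clean event, the violations in phases $1,\dots,m+1$ number at most

$$V^{(m)}=T_1+\sum_{\ell\le m}pn_{\ell+1}M_\ell,\qquad\text{whose average is }\ \tilde O(K2^{(1+\kappa)m}).\tag{3}$$

**Proof of Theorem 3.** Since $\kappa<1$, we can choose $m$ with $2^{(1-\kappa)m}=\tilde O(K/\xi)$ and $\sum_{\ell>m}\overline M_\ell\le\xi/3$. The $M_\ell$ are nonnegative integers. So, outside a fraction $\xi/3$ of the window, $M_\ell=0$ for all $\ell>m$.

By (3) and Markov's inequality, outside a further fraction $\xi/3$ we have, on the clean event,

$$V_\infty\le V^{(m)}=\tilde O(\xi^{-1}K2^{(1+\kappa)m})=\tilde O\big((K/\xi)^{2/(1-\kappa)}\big).$$

By Lemma 6, $\Gamma=\sum_\ell D_\ell/(\ell^4J_\ell\varepsilon_\ell)$ has average $O(N/\rho)$. Outside a last fraction $\xi/3$, it is $O(N/(\rho\xi))$.

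The first phase contributes regret at most $N\min\{T,T_1\}$, which obeys the stated bound. If round $T$ lies in phase $i+1\ge2$, then $K2^{(2+\kappa)i}\le T$. The later phases contribute at most

$$\Gamma\sum_{\ell\le i}T_{\ell+1}\ell^4J_\ell\varepsilon_\ell=\tilde O(\xi^{-1}K2^{(1+\kappa)i})=\tilde O\big(\xi^{-1}K(T/K)^{\frac{1+\kappa}{2+\kappa}}\big).$$

For the last assertion, let $\xi\to0$ and cover the plane by countably many windows. ∎

**Proof of Theorem 5.** Failure of the clean event adds at most $N$ to $\overline R_T$ and at most 1 to $\overline V_T$. On the clean event no violation follows phase $m$, so (3) bounds $\overline V_T$. Lemmas 4 and 6 bound the remaining average regret by

$$NT_1+\sum_{\ell<m}T_{\ell+1}\overline D_\ell+T\,\overline D_m=\tilde O(K\alpha^{-1-\kappa}+\alpha T)=\tilde O(\alpha T).\qquad∎$$

For Theorem 4 we use the following published result.

**Fact (Morse–Sard).** *Let $g$ be a $C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^m$, with $m\in\{1,2\}$. Suppose that $g$ is locally in $W^{n,2}$. Then the image of $\{\operatorname{rank}Dg<m\}$ is Lebesgue null.*

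For $n\le m$ this is the classical theorem. For $m=1<n$ it follows from [19, Theorem 4.1], which assumes only $W^{n,1}$. For $m=2<n$ it follows from [20], which assumes that the derivatives of order $n-1$ lie in the Lorentz space $L^{n/(n-1),1}$. That space contains $L^2$ on bounded sets. Cutoff functions reduce the local statement to the global ones.

**Proof of Theorem 4.** *Step 1: almost every target is regular.* Since $\nu>1$, both $w$ and $c$ are $C^1$ on the closed cube. Consider a relatively open face of dimension $n$, the interior included. By the trace theorem, the restrictions of $w$ and $c$ to it lie in $H^{\nu+n/2}\subseteq W^{n,2}$, because $\nu\ge d/2\ge n/2$. Bounded $W^{n,2}$ functions are closed under smooth composition, and $c\ge c_0$. So the same holds for $w/c$.

Apply the Fact on each face to $c$, to $w/c$ and to $(w/c,c)$. Also discard the values taken at the vertices. For almost every target we obtain the following. At every point of the cube, those functions among $\lambda-w/c$ and $c-\beta$ that vanish have linearly independent gradients along the face containing the point. Fix such a target.

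*Step 2: uniform descent.* At a feasible point $y_0$, choose a rational vector $v$, tangent to its face, along which each vanishing constraint has derivative less than $-1$. The other constraints are strictly negative at $y_0$. By continuity, for all $y$ in the cube near $y_0$ and all small $t\ge0$,

$$y+tv\in[0,1]^d,\qquad e_\tau(y+tv)\le\max\{e_\tau(y),0\}-t.\tag{4}$$

Finitely many such neighborhoods cover the compact feasible set. They also cover $\{e_\tau\le t_0\}$ for some $t_0>0$. After decreasing $t_0$, every $y$ with $e_\tau(y)\le t_0$ satisfies (4) for all $t\in[0,t_0]$, with $v$ from a fixed finite set.

Applying (4) to feasible points, and using that $w$ is Lipschitz, gives $G(\tau)-G(\tau-t)=O(t)$. Hence $\Delta_k=O(k\varepsilon_k)$. Here and below, constants may depend on the instance and the target.

*Step 3: extrapolation from certified bids.* Work on the clean event, in phase $\ell+1$ with $\ell$ large, and put $\varepsilon=\varepsilon_\ell$. Let $y\in I$ be an active bid. As $N=1$, Lemma 4(b) gives $e_\tau(y)\le2\varepsilon$ and $w(y)\ge G(\tau-10\varepsilon)-(2\ell+6)\varepsilon$.

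With $v$ from (4), set $y_i=y+18i\varepsilon v$ for $i=1,\dots,r$. These points are rational, and $e_\tau(y_i)\le-16\varepsilon=-2\varepsilon_{\ell-3}$. Since $\omega_{\ell-3}=8\ell\varepsilon$, for large $\ell$ we also have

$$w(y_i)\ge G(\tau-10\varepsilon)-(2\ell+O(1))\varepsilon\ge G(\tau-8\varepsilon_{\ell-3})-\omega_{\ell-3}.$$

By Lemma 4(a), $y_i\in\mathcal C_{\ell-3}$.

The cube $I$ has side of order $\varepsilon^{1/\nu}$, while $|y_i-y|=O(\varepsilon)$. Because $\nu>1$, all $y_i$ lie in $I^+$ for large $\ell$, and hence in $S_{\ell-3}$. The $r$-th difference of a polynomial of degree less than $r$ vanishes, so

$$\varphi(y)=\sum_{i=1}^r(-1)^{i+1}\binom ri\varphi(y_i).$$

By Lemma 2(a), the basis of $S_{\ell-3}$ represents $\varphi(y)$ with coefficients at most $2^{r+1}\le L$ in absolute value.

*Step 4: conclusion.* The requirement that $\ell$ be large is deterministic and uniform in $y$. Beyond a fixed phase, therefore, no chart is risky and every index is at least $\ell-3$. This bounds $V_\infty$.

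Each later phase $\ell+1$ has regret at most $T_{\ell+1}\Delta_{\ell-3}=O(\ell^22^{(1+\kappa)\ell})$, where $\kappa=d/\nu$. Summing over the $\ell$ with $2^{(2+\kappa)\ell}\le T$ gives the regret bound. ∎

## Appendix B Running Time

We prove the running time in Corollary 1, with $L=8$. For a singleton chart $\{y\}$, the basis of $S_k$ covers $y$ exactly when $y\in S_k$, because $\eta_\ell<1/8$. So CFE plays each active bid inside the most recently certified allocation containing it, whenever there is one. It suffices to store, for each bid, that allocation and one allocation of the current $\mathcal P_\ell$ containing the bid.

All estimates are multiples of $\eta_\ell$ in $[0,1]$. The partial sums $(\hat w,\hat c)$ therefore take $O(N^2\eta_\ell^{-2})$ values. Fix one bid. A dynamic program over the subcampaigns, as in [1], lists all attainable pairs with back-pointers in $O(N^3Q\eta_\ell^{-2})$ operations.

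Membership in $\mathcal P_\ell$ and $\mathcal C_\ell$ depends only on this pair. Repeating the program for the at most $NQ$ active bids thus yields $g_\ell$ and all the stored allocations. The total is $O(N^4Q^2\eta_\ell^{-2})$ operations. Since $T_\ell\ge NQ\eta_\ell^{-2}$, this is $O(N^3Q)$ per round. There is no conflict with the inapproximability result of [1], because CFE only solves problems rounded to its current statistical accuracy.
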